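\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ro}{\mathcal R_0}
\newcommand{\kb}{\bar\kappa}
\newcommand{\Nm}{N_{\min}}

\title{A sharp lower bound on the total release for a sterile insect
technique model with large offspring number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the number of sterile males used by the feedback
laws of Agbo bidi can be reduced. These laws are built on a constant ratio
$\theta$ of sterile to wild males, which may be any number above a threshold
$\theta_0$. We identify a second explicit threshold $\theta^*$. Our results
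require inequalities on the parameters, mainly a large offspring number, which
hold for the published values. For infinite environmental capacity, we bound
from below the total release of every strategy leading to extinction by a
weighted geometric mean of four wild compartments. The ratio $\theta^*$ costs
the corresponding arithmetic mean, so it is exactly optimal from its stable
stage distribution. Still for infinite capacity, a constant ratio started from
its stable distribution is Pareto optimal for the release and the cumulative
density of biting females if and only if $\theta\ge\theta^*$. In the last part,
under further inequalities on the rates, we allow any capacity and any positive
initial state. The remaining cost of a strategy is asymptotically minimal if
and only if its ratio tends to $\theta^*$. In particular, every optimal
strategy has this limit. For the published values, $\theta_0\approx102$ and
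$\theta^*\approx192$.
\end{abstract}

\noindent\textbf{Keywords:} sterile insect technique; optimal control; lower
bound; overflooding ratio; turnpike property; Lyapunov function; mosquito
population control

\section{Introduction}
The sterile insect technique (SIT) suppresses a pest population by diverting
its females towards sterilized males. These males must be reared, so their
total number is a natural measure of the cost of an intervention. Compartmental
models of the technique are developed in \cite{EY,ADL,SBD}, and feedback laws
leading to extinction are constructed in \cite{BCDV,ABC,A24,Bl,A25}.

Our starting point is \cite{A24}, which extends the backstepping design of
\cite{ABC} to a model that also follows young females and females mated with
sterile males. That paper first shows that a constant ratio $\theta$ of sterile
to wild males causes extinction whenever $\theta$ exceeds a threshold
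$\theta_0$. Its state feedback and its observer-based feedback are then built
around this ratio. Stability gives no reason to prefer one value
$\theta>\theta_0$ to another. Nor does it tell us whether a different schedule,
for example a pulsed one, would need far fewer insects.

The closest result on cost that we know is due to Almeida, Duprez, Privat and
Vauchelet \cite{ADPV}. They describe the least-cost release on a finite horizon
for a reduced model with a single wild compartment. For the stage-structured
model they obtain existence and qualitative properties, and compute the
optimizers numerically. Numerical comparisons and optimizations for other
models are found in \cite{SBD,BCDV2,GS}. We are not aware of an explicit sharp
lower bound, or of an explicit optimizer, for a stage-structured SIT model. The
difficulty is that the cost of a given ratio is proportional to the number of
wild males, while its effect is proportional to the number of young females. A
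time-dependent release can exploit the lag between these two compartments.

Our tool is a weighted geometric mean of the compartments. Clairambault,
Gaubert and Perthame \cite{CGP} used arithmetico-geometric averaging to compare
the growth rates of periodic and constant positive systems. Constant and
time-dependent controls of such growth rates are compared in \cite{CG}. Here
the criterion is the integral of the control, the weights are determined by
this criterion, and two terms in the resulting inequality have the wrong sign.
We also borrow the principle that a strict dissipation inequality forces
optimal trajectories towards a turnpike (see, for instance, \cite{GM}).

The results are presented in three steps, all under hypothesis \eqref{H1}
below. In Section~\ref{s3} we prove the lower bound for infinite environmental
capacity, the setting of the observer of \cite{A24}, and show that an explicit
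ratio $\theta^*$ attains it on a ray of initial states. In Section~\ref{s4}, in
the same setting, we determine which constant ratios can be improved when the
biting females are also counted. In Section~\ref{s5}, under the additional
hypothesis \eqref{H2}, we prove that every optimal intervention has limit ratio
$\theta^*$, whatever the capacity and the positive initial state.

\section{Mosquito population dynamics}\label{s2}
The compartments are
\begin{itemize}
\item $E$, the aquatic stage, and $Y$, the young unmated females;
\item $M$ and $M_s$, the wild and the sterile males;
\item $F$ and $U$, the females mated with a wild and with a sterile male.
\end{itemize}
Put $a=\nu_E+\delta_E$, $d=\eta_2+\delta_Y$, $\Delta\eta=\eta_1-\eta_2$ and
$\kappa=M/(M+M_s)$. The system studied in \cite{A24} is
\begin{equation}\label{model}
\begin{aligned}
\dot E&=\beta_EF(1-E/K)-aE, &\qquad \dot F&=\eta_1\kappa Y-\delta_FF,\\
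\dot M&=(1-\nu)\nu_EE-\delta_MM, & \dot U&=\eta_2(1-\kappa)Y-\delta_UU,\\
\dot Y&=\nu\nu_EE-(d+\Delta\eta\,\kappa)Y, & \dot M_s&=u-\delta_sM_s.
\end{aligned}
\end{equation}
Here $\beta_E$ and $\nu_E$ are the oviposition and hatching rates, $\eta_1$ and
$\eta_2$ are the mating rates, and the $\delta$'s are death rates. All rates
are positive. The proportion of females is $\nu\in(0,1)$ and the environmental
capacity is $K\in(0,+\infty]$. As in \cite{A24}, we assume $\Delta\eta\ge0$ and
$\delta_s\ge\delta_M$. We set
\[
\gamma=\frac{\eta_1+\delta_Y}{\eta_2+\delta_Y}=1+\frac{\Delta\eta}{d},\qquad
\Ro=\frac{\eta_1\beta_E\nu\nu_E}{a\,\delta_F\,d\,\gamma},\qquad
\theta_0=\gamma(\Ro-1).
\]
Throughout the paper we assume
\begin{equation}\tag{H1}\label{H1}
\Ro\ge28\gamma^2,\qquad d\ge4\delta_F.
\end{equation}
In particular $\theta_0\ge27\gamma^3$. In Section~\ref{s5} we also assume
\begin{equation}\tag{H2}\label{H2}
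\delta_M\ge2\delta_F,\qquad \delta_s\ge3\delta_F,\qquad
\Delta\eta\le10\delta_s.
\end{equation}
The parameters of \cite[Table 1]{A24} satisfy both hypotheses (see
Section~\ref{num}).

Let $X=(E,M,Y,F)$. We take $X(0)\in(0,+\infty)^4$, $U(0)\ge0$ and an initial
stock $M_s^0\ge0$. To include pulses, we allow $u$ to be any finite nonnegative
measure on $[0,+\infty)$, so that
\[
M_s(t)=M_s^0e^{-\delta_st}+\int_{[0,t]}e^{-\delta_s(t-\tau)}\,du(\tau).
\]
The solution is unique and global, and $X$ stays positive. Hence the
singularity at $M+M_s=0$ is never met. We call $u$ a \emph{campaign} if
$X(t)\to0$. Its \emph{cost} is
\[
N=M_s^0+u([0,+\infty))=\delta_s\int_0^\infty M_s\,dt.
\]
We write $\Nm(X(0),M_s^0)$ for the infimum of the costs of all campaigns. A
feedback law that leads to extinction either produces a campaign or has an
infinite total release. Lower bounds on $\Nm$ therefore apply to all such laws,
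static or dynamic.

The condition $\mathcal R(\theta)<1$ of \cite{A24} is equivalent to
$\theta>\theta_0$. By \cite[Proposition 3.1]{A24}, the relation $M_s=\theta M$
then makes $X$ tend to zero exponentially. If $M_s^0\le\theta M(0)$, this
relation is obtained by releasing $\theta M(0)-M_s^0$ males at time $0$ and
then taking
\[
u=\theta\big((1-\nu)\nu_EE+(\delta_s-\delta_M)M\big)\ge0.
\]
Linear laws of this form are studied in \cite{A25}. We call this release the
\emph{campaign of constant ratio} $\theta$.

\section{A lower bound on the total release}\label{s3}
We parametrize a ratio by the decay rate that it produces. For
$0<r<\bar r:=\min\{a,\delta_F,\delta_M\}$, let
\begin{equation}\label{theta}
P=\frac{a\delta_F}{(a-r)(\delta_F-r)},\qquad
\theta=\frac{\gamma\Ro P-\gamma+1}{1-r/d}-1,\qquad
\mu=\frac{P(\theta-\theta_0)}{1-r/\delta_M}-\theta.
\end{equation}
The function $\theta(r)$ increases strictly from $\theta_0$. Consider the
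equation
\begin{equation}\label{star}
\frac{\theta_0}{\theta(r)}+\Big(1-\frac ra\Big)\Big(1-\frac r{\delta_F}\Big)
\Big(1-\frac r{\delta_M}\Big)=1.
\end{equation}
Its left-hand side decreases strictly from $2$ to a limit smaller than $1$. So
it has a unique root $r^*\in(0,\bar r)$, and $\mu(r)$ has the sign of $r-r^*$.
We define $\theta^*=\theta(r^*)$.

For a given $r$, put
\begin{gather*}
\kb=\frac1{1+\theta},\qquad \rho=(\gamma-1)\kb,\qquad
\sigma=(\theta+\mu)\kb>0,\\
A_F=1+\rho,\qquad A_Y=1+\rho-\frac rd,\qquad
A_E=\frac{\delta_FA_F}{\delta_F-r},\qquad
A_M=\sigma\Big(1-\frac r{\delta_M}\Big).
\end{gather*}
Note that $A_E\ge A_F\ge1$ and $A_Y\ge3/4$. From \eqref{theta} and
$A_F=\kb(\theta+\gamma)$ we get
\begin{equation}\label{A}
A_Y=\kb\gamma\Ro P,\qquad A_M=\kb(\theta-\theta_0)P,\qquad A_M+A_Y=A_FP.
\end{equation}
Define $v=v(r)=(v_E,v_M,v_Y,v_F)$ by
\[
v_E=\frac{\delta_M-r}{(1-\nu)\nu_E},\qquad v_M=1,\qquad
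v_Y=\frac{\nu\nu_Ev_E}{dA_Y},\qquad v_F=\frac{(a-r)v_E}{\beta_E}.
\]
The first relation in \eqref{A} gives $\eta_1\kb v_Y=(\delta_F-r)v_F$. Hence
$X(t)=e^{-rt}v$ is a solution when $K=+\infty$ and $M_s=\theta M$. We call $v$
the \emph{stable stage distribution} of the ratio $\theta$.

We use the positive weights
\[
\pi_E=\frac{rA_E}{\sigma(a-r)},\qquad \pi_M=\frac r{\delta_M},\qquad
\pi_Y=\frac r{\sigma d},\qquad \pi_F=\frac{rA_F}{\sigma(\delta_F-r)}.
\]
By \eqref{A} they satisfy
\begin{equation}\label{flux}
\sigma\pi_E=A_M+A_Y-A_E,\quad \sigma\pi_M=\sigma-A_M,\quad
\sigma\pi_Y=A_F-A_Y,\quad \sigma\pi_F=A_E-A_F,
\end{equation}
so their sum is $1$. With $x_E=E/v_E$, $x_M=M$, $x_Y=Y/v_Y$ and $x_F=F/v_F$,
define
\[
G(X)=\prod_ix_i^{\pi_i},\qquad L(X)=\sum_i\pi_ix_i,
\]
where $i$ runs over $\{E,M,Y,F\}$. Our first result is the following.

\begin{theorem}\label{T1}
Assume \eqref{H1} and $K=+\infty$, and let $r\in[r^*,\bar r)$. Every campaign
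satisfies
\begin{equation}\label{main}
\int_0^\infty(M_s+\mu M)\,dt\ \ge\ \frac{\theta+\mu}{r}\,G(X(0)).
\end{equation}
Equality holds if and only if $X(0)$ is a multiple of $v$ and $M_s=\theta M$.
With $G$ and $L$ computed at $r=r^*$, every $X\in(0,+\infty)^4$ satisfies
\begin{equation}\label{sandwich}
\frac{\delta_s\theta^*}{r^*}\,G(X)\ \le\ \Nm(X,0)\ \le\
\frac{\delta_s\theta^*}{r^*}\,L(X).
\end{equation}
The right-hand side is the cost of the campaign of constant ratio $\theta^*$.
If $X$ is a multiple of $v(r^*)$, the two bounds coincide and this campaign is
the unique optimal one.
\end{theorem}

The proof uses the variables
\[
k=\frac\kappa\kb,\quad n=\frac{M_s+\mu M}{\theta+\mu},\quad
q_E=\frac{x_F}{x_E},\quad q_M=\frac{x_E}{x_M},\quad
q_Y=\frac{x_E}{x_Y},\quad q_F=\frac{kx_Y}{x_F}.
\]
They are related by
\begin{equation}\label{kn}
k=q_Eq_Yq_F,\qquad \frac nM=\frac{1-(1-\sigma)k}{\sigma k},\qquad
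1-\sigma=(1-\mu)\kb.
\end{equation}
Thus $k$, $n/G$ and the $x_i/G$ are continuous functions of $q=(q_i)$, and they
all equal $1$ at $q=\mathbf 1:=(1,1,1,1)$. Let $\varphi(s)=s-1-\log s\ge0$ be
Volterra's function, and put
\[
D=\min\Big\{1,\sum_i\varphi(q_i)\Big\},\qquad
\Gamma=\frac1\sigma\Big(\sum_iA_i(q_i-1)-\rho(k-1)\Big)-1.
\]
Since $\rho k\le\gamma-1$, the quantity $\Gamma$ is bounded from below.

\begin{lemma}\label{Lid}
For every $r\in(0,\bar r)$, every $K$ and every release,
\begin{equation}\label{dG}
\frac{\dot G}G=r\Gamma-\frac{\pi_E\beta_EF}K,\qquad
\dot L=r\Big(-M+\frac{k-1}\sigma x_Y\Big)-\frac{\pi_E\beta_EF}K\,x_E.
\end{equation}
If $n>0$, then for every $Z>0$
\begin{equation}\label{id}
\sigma\Big(\frac nZ+\Gamma\Big)=\sigma\varphi\Big(\frac nZ\Big)
+\sum_iA_i\varphi(q_i)-\sigma\log\frac ZG-\Lambda(k),
\end{equation}
where
\begin{equation}\label{Lam}
\Lambda(k)=\int_1^kb(s)\varphi'(s)\,ds,\qquad
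b(s)=\rho+\frac{1-\sigma}{1-(1-\sigma)s}.
\end{equation}
\end{lemma}
\begin{proof}
In the new variables, \eqref{model} gives
\begin{equation}\label{scaled}
\begin{aligned}
\dot x_E/x_E&=(a-r)(q_E-1)-r-\beta_EF/K, &
\dot x_M/x_M&=(\delta_M-r)(q_M-1)-r,\\
\dot x_Y/x_Y&=dA_Y(q_Y-1)-d\rho(k-1)-r, &
\dot x_F/x_F&=(\delta_F-r)(q_F-1)-r.
\end{aligned}
\end{equation}
Summing with the weights $\pi_i$ gives the formula for $\dot G$. For
$K=+\infty$, summing with the weights $\pi_ix_i$ gives
\begin{multline*}
\frac\sigma r\dot L=A_E(x_F-x_E)+A_M(x_E-x_M)+A_Y(x_E-x_Y)\\
+A_F(kx_Y-x_F)-\rho(k-1)x_Y-\sigma L.
\end{multline*}
By \eqref{flux} this equals $-\sigma M+(k-1)x_Y$. A finite $K$ only adds the
last term of \eqref{dG}.

The relations \eqref{flux} also give
$\sum_iA_i\log q_i=A_F\log k+\sigma\log(G/M)$. We substitute
$s-1=\varphi(s)+\log s$ for $s=n/Z$, $s=q_i$ and $s=k$. This yields \eqref{id}
with
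\[
\Lambda(k)=\rho\varphi(k)-\log k-\sigma\log(n/M).
\]
By \eqref{kn}, this function of $k$ vanishes at $1$ and has derivative
$b\varphi'$.
\end{proof}

When $Z=G$, the only term of \eqref{id} that can be negative is $-\Lambda$. Its
two parts come from the difference between the mating rates and from the fact
that wild males cost nothing. The next lemma controls it.

\begin{lemma}\label{Lcases}
Let $r\ge r^*$ and $I=\{E,Y,F\}$.
\begin{itemize}
\item[(a)] If $k\le1$, then $n>0$ and
$\Lambda(k)\le\frac19\sum_{i\in I}\varphi(q_i)$.
\item[(b)] If $k>1$, and if $\kappa\le1/2$ or $\mu\ge1$, then $n>0$ and
$\Lambda(k)\le0.7\sum_{i\in I}\varphi(\max\{1,q_i\})$.
\item[(c)] If $\kappa>1/2$ and $\mu<1$, then $\Gamma\ge0.4$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\mu\ge0$, the positivity of $n$ in (a) and (b) is clear. The derivative
of $\varphi(s^3)$ is $3(1+s+s^2)\varphi'(s)$. Hence
\begin{equation}\label{cube}
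\varphi(k)\le3(1+\ell+\ell^2)\varphi(k^{1/3})
\quad\text{if $\ell\ge1$ and $k\le\ell^3$.}
\end{equation}
The arithmetic--geometric mean inequality gives
$3\varphi(k^{1/3})\le\sum_{i\in I}\varphi(q_i)$. If $k\ge1$, we may replace
each $q_i$ by $\max\{1,q_i\}$ here, because $\varphi$ increases on
$[1,+\infty)$.

(a) On $(0,1]$ we have $b\le\rho+\kb/(1-\kb)\le\gamma/\theta\le1/27$. So
$\Lambda(k)\le\varphi(k)/27$, and we apply \eqref{cube} with $\ell=1$.

(b) If $\mu\ge1$, take $\ell^3=1/\kb$; then $b\le\rho$ on $[1,\ell^3]$. If
$\mu<1$, take $\ell^3=1/(2\kb)$; then $b\le\rho+2\kb$ on $[1,\ell^3]$. In both
cases $k\le\ell^3$, $b\le\gamma/\ell^3$ and
$\ell\ge(13.5)^{1/3}\gamma\ge2.38\gamma$. The claim follows from \eqref{cube},
since $\gamma(\ell^{-1}+\ell^{-2}+\ell^{-3})<0.7$.

(c) Here $k\ge13.5\gamma^3$, $A_M<\sigma<1$, $A_Y\le\gamma$ and
$A_E<A_M+A_Y$. Therefore
\begin{align*}
\sigma\Gamma&\ge3(A_EA_YA_Fk)^{1/3}-\rho k-(A_E+A_M+A_Y+1+\sigma)\\
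&\ge6.4\gamma-(\gamma-1)-(4+2\gamma)\ge0.4.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The three cases of Lemma~\ref{Lcases} are exhaustive. In cases (a) and (b) we
use \eqref{id} with $Z=G$, together with $A_M>0$ and $A_i\ge3/4$ for $i\in I$.
We obtain a constant $c>0$, depending only on $r$ and the parameters, such that
in all cases
\begin{equation}\label{diss}
\frac nG+\Gamma\ge cD.
\end{equation}
For $K=+\infty$ this reads $\dot G+rn\ge rcDG$. Along a campaign $G\to0$, so
\[
r\int_0^\infty n\,dt\ge G(X(0))+rc\int_0^\infty DG\,dt.
\]
This proves \eqref{main}. Equality forces $q=\mathbf 1$ almost everywhere,
which means that $M_s=\theta M$ and that $X$ is a multiple of $v$. Conversely,
the solutions $X=\lambda e^{-rt}v$ give equality.

For $r=r^*$ we have $\mu=0$, so \eqref{main} gives the lower bound in
\eqref{sandwich}. When $M_s=\theta M$, \eqref{dG} gives $\dot L=-rM$. Hence
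this campaign costs $\delta_s\theta L(X(0))/r$, which is the upper bound.
\end{proof}

\subsection{Numerical values}\label{num}
The numbers below are evaluations of explicit formulas and are not used in the
proofs. The parameters of \cite{A24} are
\begin{center}
\begin{tabular}{cccccccccc}
\hline
$\beta_E$&$\nu_E$&$\delta_E$&$\delta_F$&$\delta_Y$&$\delta_M$&$\delta_s$&$\nu$&$\eta_1$&$\eta_2$\\
\hline
10&0.05&0.03&0.04&0.04&0.1&0.12&0.49&1&0.7\\
\hline
\end{tabular}
\end{center}
with time in days. Then $\Ro\approx73.6$, $28\gamma^2\approx55.3$ and $d=0.74$.
Both \eqref{H1} and \eqref{H2} hold. We find
\begin{gather*}
\theta_0\approx102.06,\qquad \theta^*\approx192.34,\qquad
r^*\approx0.013728,\qquad \delta_s\theta^*/r^*\approx1681,\\
v(r^*)\approx(3.383,\,1,\,0.1139,\,0.02242),\qquad
(\pi_E,\pi_M,\pi_Y,\pi_F)\approx(0.318,\,0.137,\,0.019,\,0.526).
\end{gather*}
For $K=+\infty$ and the distribution $v(r^*)$, about $1681$ sterile males per
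initial wild male are thus necessary and sufficient.

The bound is also useful far from this distribution. Take $K=+\infty$ and
$X(0)=(20000,5000,1500,12000)$, the initial state of
\cite[Section 5.1]{A24}. We integrate the equations for $E$ and $M$ together
with $\dot F\ge-\delta_FF$ and $\dot Y\ge\nu\nu_EE-\gamma dY$. For any release,
this gives
\[
(x_E,x_M,x_Y,x_F)(12)\ge(0.390,\,0.172,\,0.265,\,0.618)\,x_F(0).
\]
Applying \eqref{main} from day $12$ and the upper bound from day $0$, we get
\[
3.96\times10^8\le\Nm(X(0),0)\le4.79\times10^8.
\]
From this state, no strategy saves as much as $18\%$ of the cost of the
constant ratio $\theta^*$.

\section{Trade-off between the release and the biting females}\label{s4}
The compartment $U$ is followed in \cite{A24} because these females still bite.
This suggests a second criterion,
\[
B=\int_0^\infty(F+U)\,dt.
\]
The threshold $\theta^*$ separates the ratios that can be improved for both
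criteria at once from those that cannot.

\begin{theorem}\label{T2}
Assume \eqref{H1} and $K=+\infty$. Let $r\in(0,\bar r)$ and $\theta=\theta(r)$.
Fix an initial state with $X(0)$ a multiple of $v(r)$ and $M_s^0=0$. Let
$N_\theta$ and $B_\theta$ be the values of the criteria for the campaign of
constant ratio $\theta$.
\begin{itemize}
\item[(i)] If $\theta\ge\theta^*$, every other campaign has $N>N_\theta$ or
$B>B_\theta$.
\item[(ii)] If $\theta<\theta^*$, every constant ratio $\vartheta>\theta$ close
enough to $\theta$ has $N<N_\theta$ and $B<B_\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider a campaign with $B<+\infty$. Then $E$, $M$ and $Y$ are integrable. Put
$w=\int_0^\infty\kappa Y\,dt$ and integrate \eqref{model} over $[0,+\infty)$.
Up to additive constants that depend only on the initial state,
\begin{gather*}
\int F=\frac{\eta_1}{\delta_F}w,\qquad
\int E=\frac{\beta_E\eta_1}{a\delta_F}w,\qquad
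\int M=\frac{(1-\nu)\nu_E}{\delta_M}\int E,\\
\int Y=(1+\theta_0)w,\qquad \int U=\frac{\eta_2\theta_0}{\delta_U}w.
\end{gather*}
So $B$ is a strictly increasing affine function of $\int M$.

If $\theta\ge\theta^*$, then $\mu\ge0$. By Theorem~\ref{T1}, the constant ratio
$\theta$ is the unique minimizer of $N/\delta_s+\mu\int M$. This proves (i).

For (ii), we may assume $X(0)=v$ by homogeneity. Under the constant ratio
$\vartheta$ we have $k=(1+\theta)/(1+\vartheta)$, and \eqref{dG} gives
\[
\int M=\frac1r+\frac{k-1}\sigma\int x_Y.
\]
For $\vartheta>\theta$ this is smaller than $1/r$, so $B<B_\theta$. Moreover
$\int x_Y\to1/r$ as $\vartheta\to\theta$. The derivative of
$N=\delta_s\vartheta\int M$ at $\vartheta=\theta$ is therefore
\[
\frac{\delta_s}r\Big(1-\frac{\theta\kb}\sigma\Big)
=\frac{\delta_s\mu}{r(\theta+\mu)}<0.\qedhere
\]
\end{proof}

\begin{remark}
For the parameters of Section~\ref{num}, $\theta(r)$ takes every value above
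$\theta_0$. In the setting of Theorem~\ref{T2}, all the stabilizing ratios
between $102.1$ and $192.3$ can be improved for both criteria. The constant
ratio $290$, on which the simulations of \cite{A24} are based, cannot.
\end{remark}

\section{Optimal campaigns for any capacity and initial state}\label{s5}
We now allow any $K\in(0,+\infty]$. The cost remaining at time $t$ is
$N(t)=\delta_s\int_t^\infty M_s$. It counts the sterile males that are alive or
still to be released. We always have $N(t)\ge\Nm(X(t),M_s(t))$. For an optimal
campaign equality holds at all times, since otherwise its tail could be
replaced by a cheaper one. We call a campaign \emph{asymptotically optimal} if
\[
N(t)\le(1+o(1))\,\Nm(X(t),M_s(t))\quad\text{as }t\to+\infty.
\]

\begin{theorem}\label{T3}
Assume \eqref{H1} and \eqref{H2}. Let $K\in(0,+\infty]$, $X(0)\in(0,+\infty)^4$
and $M_s^0\ge0$. A campaign is asymptotically optimal if and only if
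\[
\frac{M_s(t)}{M(t)}\to\theta^*\quad\text{as }t\to+\infty.
\]
In this case
\begin{equation}\label{limits}
\frac{X(t)}{M(t)}\to v(r^*),\qquad \frac{\dot M(t)}{M(t)}\to-r^*,\qquad
\frac{N(t)}{M(t)}\to\frac{\delta_s\theta^*}{r^*}.
\end{equation}
In particular, these four limits hold for every optimal campaign.
\end{theorem}

From now on $r=r^*$. Thus $\mu=0$, $n=M_s/\theta$ and
$\sigma=1-\kb\in[27/28,1)$. By \eqref{A}, $A_FP=A_M+A_Y<2A_F$, so $P<2$.
With \eqref{H1} and \eqref{H2}, this gives
\begin{equation}\label{small}
r<\frac{\delta_F}2,\qquad \pi_M<\frac14,\qquad
\sigma\pi_Y=\frac rd<\frac18,\qquad \pi_Y<0.13.
\end{equation}
We need three lemmas. The first extends the lower bound to a finite capacity
near extinction. The second gives an upper bound that allows for an excess of
sterile males. The third shows that \eqref{diss} remains true when $G$ is
replaced by this upper bound.

\begin{lemma}\label{Llow}
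Let $\varepsilon>0$. Every campaign with $X(0)$ close enough to $0$ satisfies
\[
(1+\varepsilon)\,r\int_0^\infty n\,dt\ge G(X(0)).
\]
\end{lemma}
\begin{proof}
We have $n/G\ge1/2$ when $D$ is small. So \eqref{diss} shows that
$(1+\varepsilon)n/G+\Gamma$ has a positive lower bound. By \eqref{dG}, there
are $c_\varepsilon>0$ and $\bar F>0$ such that
\begin{equation}\label{pert}
\dot G\ge c_\varepsilon G-(1+\varepsilon)rn\quad\text{whenever }F\le\bar F,
\end{equation}
with $\bar F=+\infty$ if $K=+\infty$. This proves the claim for the campaigns
along which $F<\bar F$.

Now let $K<+\infty$, and take $E(0)<K$, $Y(0)\le\nu\nu_EK/d$ and
$F(0)<\bar F/2$. The first two bounds persist, so
$\dot F\le C:=\eta_1\nu\nu_EK/d$. Suppose that $F$ reaches $\bar F$, and let $T$
be the last time at which it does so. Then $F\ge\bar F/2$ on the interval
$[T-\bar F/(2C),T]$, which is contained in $[0,T]$. On this interval we
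integrate successively the equation for $E$, the equation for $M$ and the
inequality $\dot Y\ge\nu\nu_EE-\gamma dY$. We find $G(X(T))\ge g_0$, where
$g_0>0$ depends neither on $X(0)$ nor on the campaign. Applying \eqref{pert}
after $T$ gives
\begin{equation}\label{g0}
(1+\varepsilon)\,r\int_0^\infty n\,dt\ge g_0.
\end{equation}
It now suffices to require $G(X(0))\le g_0$.
\end{proof}

Put $f_1=\delta_F+r/100$, $f_2=\delta_F+r/50$ and
\[
g_E=\frac{\beta_EF(1-E/K)}E,\qquad g_M=\frac{(1-\nu)\nu_EE}M,\qquad
g_Y=\frac{\nu\nu_EE}Y.
\]
Let $\mathcal C$ be the set of positive $X$ such that
\[
E<K,\qquad g_E\ge a-f_1,\qquad g_M\ge\delta_M-f_2,\qquad g_Y\ge d-f_2.
\]
Writing $s_+=\max\{s,0\}$, define
\[
S=\frac{(n-M)_+(n-x_Y)_+}n\quad(S=0\text{ if }n=0),\qquad
W=L+\frac r{\delta_s}S.
\]

\begin{lemma}\label{Lup}
For every release, $X$ enters $\mathcal C$ in finite time and cannot leave it.
If $X\in\mathcal C$, then
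\begin{gather}
q_M\ge1/2,\qquad q_Y\ge1/2,\label{half}\\
\dot Y/Y\ge-\delta_s\quad\text{and}\quad r\Gamma\ge-1.03\,\delta_F
\qquad\text{when }k\le1,\label{slow}\\
\Nm(X,M_s)\le\frac{\delta_s\theta}r\,W.\label{upper}
\end{gather}
\end{lemma}
\begin{proof}
If $E\ge K$, then $\dot E\le-aK$. If $E<K$ and $g_E\le a-f_1$, then
$\dot E/E\le-f_1$, so
\[
\frac{\dot g_E}{g_E}=\frac{\dot F}F-\frac{\dot E/E}{1-E/K}\ge f_1-\delta_F>0.
\]
Once $g_E\ge a-f_1$, we have $\dot E/E\ge-f_1$. Then
$\dot g_M/g_M\ge f_2-f_1$ whenever $g_M\le\delta_M-f_2$, and
$\dot g_Y/g_Y\ge f_2-f_1$ whenever $g_Y\le d-f_2$. This proves the first
assertion.

We have $q_M=g_M/(\delta_M-r)$ and $q_Y=g_Y/(dA_Y)$. So \eqref{half} follows
from $\delta_M\ge2\delta_F$, $d\ge4\delta_F$ and $A_Y\le28/27$.

If $k\le1$, then $\dot Y/Y\ge-f_2-d\rho$. Here $f_2\le1.01\,\delta_s/3$ and
$d\rho=\kb\,\Delta\eta\le10\delta_s/28$, so $\dot Y/Y\ge-\delta_s$. The
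logarithmic derivatives of $E$, $M$ and $F$ are at least $-f_2$. Therefore
\[
r\Gamma\ge\dot G/G\ge-f_2-r\rho/\sigma\ge-f_2-r/27\ge-1.03\,\delta_F.
\]

To prove \eqref{upper}, release nothing as long as $n>M$, and then use the
constant ratio $\theta$. The first phase, which may be empty, ends in finite
time because $\dot M/M\ge-f_2>-\delta_s$. Since $k=M/(\kb M+\sigma n)$,
\eqref{dG} gives
\[
n+\frac{\dot L}r\le(n-M)\Big(1-\frac{x_Y}{\kb M+\sigma n}\Big).
\]
The right-hand side is at most $S$ in the first phase and is zero in the
second. In the first phase $n=n(0)e^{-\delta_st}$, while $M/n$ and $x_Y/n$ are
nondecreasing, the latter by \eqref{slow}. Hence $S(t)\le S(0)e^{-\delta_st}$.
Integration gives $r\int_0^\infty n\le W(0)$.
\end{proof}

\begin{lemma}\label{Lstrong}
There is $c>0$ such that $n/W+\Gamma\ge cD$ for all $X\in\mathcal C$ and
$M_s\ge0$.
\end{lemma}
\begin{proof}
We first estimate $H=z+\Gamma$, where $z=n/L$. From $\log s\le s-1$,
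\[
\log\frac LG\le\frac L{x_E}-1-\log\frac G{x_E}
=\pi_F\varphi(q_E)+\pi_Y\varphi(1/q_Y)+\pi_M\varphi(1/q_M).
\]
The derivative of $\varphi(1/s)$ is $\varphi'(s)/s$. So
$\varphi(1/s)\le\varphi(s)$ for $s\ge1$, and $\varphi(1/s)\le2\varphi(s)$ for
$1/2\le s\le1$. In cases (a) and (b) of Lemma~\ref{Lcases}, we take $Z=L$ in
\eqref{id} and use \eqref{flux}, \eqref{small} and \eqref{half}. This gives
\[
\sigma H\ge\sigma\varphi(z)+\varphi(q_E)+\varphi(q_F)+\omega\varphi(q_Y)
+\frac\sigma4\varphi(q_M)-\Lambda(k),
\]
where $\omega=3/4$ if $q_Y\ge1$ and $\omega=5/8$ otherwise. By
Lemma~\ref{Lcases}, there is $c_1>0$ such that $H\ge c_1D$ in all three cases.
This settles the case $S=0$.

Assume now $S>0$. Then $n>M$, so we are in case (a). Put
$s_i=(1-\sqrt{q_i})_+$. We have $\varphi(q_i)\ge2s_i^2$ and
$\varphi(z)\ge(\sqrt z-1)^2$. Since $5/8-1/9>1/2$ and $\sigma<1$,
\begin{equation}\label{Hlow}
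H\ge(\sqrt z-1)^2+\frac{16}9(s_E^2+s_F^2)+s_Y^2+\frac12s_M^2.
\end{equation}
Let $Q=Mx_Y/(nL)$. Then $Q<z$ and
\[
\frac SL=z+Q-\frac{M+x_Y}L\le(\sqrt z-\sqrt Q)^2.
\]
We need a lower bound for $Q$. From $\kb M+\sigma n\ge M^{\kb}n^\sigma$ we get
$M/n\ge k^{1+1/\theta}$, and hence $Q\ge k^{1/\theta}q_Eq_F\,x_E/L$. Since
$1/s-1\le3.5(1-\sqrt s)$ on $[1/2,1]$,
\[
\frac L{x_E}\le\max\{1,q_E\}\,(1+3.5\pi_Ys_Y+3.5\pi_Ms_M).
\]
It follows that
\[
\sqrt Q\ge\big((1-s_E)(1-s_F)\big)^{1+1/\theta}(1-s_Y)^{1/\theta}
(1+3.5\pi_Ys_Y+3.5\pi_Ms_M)^{-1/2}.
\]
All these factors lie in $[0,1]$. Using $\theta\ge27$,
$1-s_Y\ge1/\sqrt2$ and \eqref{small}, we obtain
\begin{align*}
1-\sqrt Q&\le\frac{28}{27}(s_E+s_F)+\frac{\sqrt2}{27}s_Y
+1.75(\pi_Ys_Y+\pi_Ms_M)\\
&\le1.04(s_E+s_F)+0.3s_Y+0.44s_M.
\end{align*}
Write $\sqrt z-\sqrt Q=(\sqrt z-1)+(1-\sqrt Q)$. The Cauchy--Schwarz inequality
and \eqref{Hlow} give
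\[
\frac SL\le\Big(1+\frac98(1.04)^2+(0.3)^2+2(0.44)^2\Big)H\le2.7H.
\]
Finally put $y=n/W$, so that $z-y=(ry/\delta_s)\,S/L$. If
$ry\le1.08\,\delta_F$, then $\delta_s\ge3\delta_F$ gives $z-y\le0.972H$, and
so $y+\Gamma\ge0.028\,c_1D$. Otherwise \eqref{slow} gives
$y+\Gamma\ge0.05\,\delta_F/r\ge0.1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let
\[
J(t)=r\int_t^\infty n\,d\tau=\frac{rN(t)}{\delta_s\theta},\qquad
V=\log\frac JG.
\]
By Lemma~\ref{Llow}, $J>0$ and $\liminf_{t\to\infty}V\ge0$.

Assume that the campaign is asymptotically optimal. Lemma~\ref{Lup} gives
$J\le(1+o(1))W$. Recall that $\Gamma$ is bounded from below and that $F\to0$.
By Lemma~\ref{Lstrong}, there is $c'>0$ such that
\begin{equation}\label{dV}
\dot V=-r\Big(\frac nJ+\Gamma\Big)+\frac{\pi_E\beta_EF}K\le-c'D+o(1).
\end{equation}
Moreover $V\le\log(W/G)+o(1)$, and $W/G$ is a continuous function of $q$ equal
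to $1$ at $q=\mathbf 1$. So for each $\varepsilon>0$ there is $D_\varepsilon>0$
such that, for large $t$,
\[
V\ge\varepsilon\ \Longrightarrow\ D\ge D_\varepsilon\ \Longrightarrow\
\dot V\le-c'D_\varepsilon/2.
\]
Hence $V\to0$, and \eqref{dV} then gives $\int_{t-1}^{t+1}D\to0$.

Let $h$ be one of the five functions $\log(n/J)$ and $\log(x_i/J)$. For each
$\varepsilon>0$, the measure of
$\{\tau\in[t-1,t+1]:|h(\tau)|>\varepsilon\}$ tends to zero. Since $J$ is
nonincreasing and releases are nonnegative, there is a constant $C$ such that
$h(t)+Ct$ is nondecreasing for large $t$. We compare $h(t)$ with its values at
nearby times, on both sides of $t$, at which $|h|\le\varepsilon$. This shows
that $h(t)\to0$. Thus $M_s/M\to\theta^*$, and \eqref{limits} follows with the
help of \eqref{scaled}.

Conversely, assume that $M_s/M\to\theta^*$. Then $\xi=(E,Y,F)$ solves a linear
system whose matrix converges. The limit matrix is irreducible, has nonnegative
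off-diagonal entries and has the eigenvector $(v_E,v_Y,v_F)$. Its exponential
has positive entries, and is therefore a strict contraction for Hilbert's
projective metric \cite{Bi}. The distance $e(t)$ from $\xi(t)$ to this
eigenvector thus satisfies $e(t+1)\le\chi e(t)+o(1)$ for some $\chi<1$. Hence
$e(t)\to0$. In particular $q_E\to1$, $q_Y\to1$ and $\dot E/E\to-r$. The
function $p=1/q_M$ solves
\[
\dot p=\delta_M-r-(\delta_M+\dot E/E)\,p,
\]
so $p\to1$ and $\dot M/M\to-r$. It follows that $J\sim M\sim G$. By
Lemma~\ref{Llow}, $\Nm(X(t),M_s(t))\ge(1-o(1))\delta_s\theta G/r$. The campaign
is therefore asymptotically optimal.
\end{proof}

We complete the theorem with an existence result.

\begin{proposition}
Assume \eqref{H1} and \eqref{H2}. If $K=+\infty$, an optimal campaign exists
for every positive $X(0)$ and every $M_s^0\ge0$. If $K<+\infty$, one exists
when $(X(0),M_s^0)$ is also close enough to $0$.
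\end{proposition}
\begin{proof}
The campaign with $M_s=\theta M+M_s^0e^{-\delta_st}$ has $k\le1$. So
\eqref{dG} gives $\Nm\le M_s^0+\delta_s\theta L(X(0))/r$. Take $\varepsilon=1$
in the proof of Lemma~\ref{Llow}. In view of \eqref{g0}, in both cases there is
a minimizing sequence along which $F<\bar F$. By \eqref{pert}, its terms
satisfy
\begin{equation}\label{tail}
G(t)\le2r\int_t^\infty e^{-c_\varepsilon(\tau-t)}n(\tau)\,d\tau.
\end{equation}
The releases have bounded mass, so a subsequence converges weakly-$*$. The
functions $M_s$ then converge boundedly almost everywhere, and the trajectories
$X$ converge locally uniformly. The limit has cost at most $\Nm$ and satisfies
\eqref{tail}. Since $n\to0$, it satisfies $G\to0$.

It remains to check that $X\to0$. In $\mathcal C$ we have
$q_F\le2/(\kb q_E)$. By \eqref{scaled}, $q_E$ decreases when it is large, so it
is bounded. Then $\dot E/E$ is bounded from above, and \eqref{scaled} shows in
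the same way that $q_M$ and $q_Y$ are bounded. Hence
$x_F=Gq_E^{1-\pi_F}q_M^{\pi_M}q_Y^{\pi_Y}\to0$, and \eqref{model} gives
$X\to0$.
\end{proof}

\begin{remark}
Under \eqref{H1} and \eqref{H2}, an asymptotically optimal campaign exists for
every capacity and every positive initial state. It suffices to wait until
$M_s\le\theta^*M$ and then to hold the ratio $\theta^*$. Since then
$u=\theta^*(\dot M+\delta_sM)$, this campaign is determined by the exact male
densities, which are the outputs used in \cite{A24}. By \eqref{star},
$\theta^*$ does not depend on $K$, $\delta_s$ or $\delta_U$.
\end{remark}

\section{Conclusion}
We have shown how far the constant-ratio principle of \cite{A24} can be
improved. Under \eqref{H1} and for infinite capacity, the least total release
lies between two explicit means of the initial compartments. A constant ratio
started from its stable stage distribution is Pareto optimal exactly when it is
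at least $\theta^*$. Under \eqref{H2} as well, and for any capacity, every
optimal campaign has limit ratio $\theta^*$ and decay rate $r^*$. For the
published parameters, $\theta^*$ is about $1.9$ times the stabilization
threshold.

The constants in \eqref{H1} and \eqref{H2} have not been optimized, and we do
not know whether the results hold for every $\Ro>1$. For a finite capacity, our
results describe the approach to extinction. They do not give the optimal
release in the earlier phase, when the breeding sites are saturated.

\end{document}
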